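# The computational price of covariate-dependent censoring for the baseline hazard in the sparse Cox model with staggered entry, under a planted clique hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the baseline hazard in a Cox model with $p$ covariates, $s$ of them active, from $n$ individuals in a study that lasts $\tau$ times longer than an individual follow-up. The covariates are sub-Gaussian and non-degenerate within risk sets, the risk sets have comparable sizes, hazards are bounded above and below, and the baseline has smoothness $\gamma\ge1/2$. A parameter $\kappa\in[0,\infty]$ measures how much entry and censoring depend on the covariates.

Suppose that the parameters scale as powers of $n$, with $s<n$ and $p>s^2$ by polynomial factors. We show that the minimax quadratic risk is $n^{-2\gamma/(2\gamma+1)}+(s/n)^2$ up to logarithms, whatever $\kappa$ and $\tau$. We construct a polynomial-time estimator, adaptive in $(s,\gamma,\kappa)$, whose risk bound contains the additional term
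$$\min\big\{\kappa^2s/n,\ \sqrt\tau\,(s/n)^2,\ (s/n)^{8\gamma/(4\gamma+1)}\big\}.$$
Under the partite bipartite planted clique conjecture, no polynomial-time estimator improves on this bound by a power of $n$, even when entry is independent of the covariates. Under that conjecture, censoring that the likelihood ignores therefore changes the best computable rate and leaves the minimax exponent unchanged.

## 1 Introduction

In the model of Cox (1972), an individual with covariates $Z\in\mathbb R^p$ has hazard rate
$$\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).\tag{1}$$
The vector $\beta_0$ gives relative risks, and the baseline hazard $\alpha_0$ turns them into absolute risks. Entry and censoring may depend on $Z$ in any way. Their law factors out of the likelihood, and for fixed $p$ the usual estimators ignore it (Andersen et al., 1993). This paper asks whether this dependence remains harmless when $p$ is large and $\beta_0$ has $s$ nonzero entries.

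The high-dimensional study of $\alpha_0$ by adaptive methods is due to Guilloux, Lemler and Taupin (2015a,b). They insert a Lasso estimator $\hat\beta$ in a least-squares contrast or a kernel estimator. Their oracle inequalities have a remainder governed by $|\hat\beta-\beta_0|_1^2$, which is of order $s^2\log(np)/n$ by the bounds of Huang et al. (2013). They interpret it as the cost of the dimension, but give no lower bound. For the nonparametric part of a partially linear model, Yu, Levine and Cheng (2019) state rates with a remainder $s\log(p/s)/n$.

For a single parameter, debiasing leaves only a second-order remainder (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Cai and Guo (2017) showed that this remainder is necessary, and Mitra and Zhang (2016) treat groups of coefficients. Versions for the Cox model are due to Fang et al. (2017), who include the cumulative baseline hazard, Yu, Bradic and Samworth (2021) and Xia et al. (2023). They require $s=o(\sqrt n)$ and restrictions on the inverse information matrix. Closest to our hardness result, Xie and Huang (2026) give evidence of a computational barrier for testing one linear functional in Gaussian regression with unknown covariance.

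We take $t$ to be calendar time or age, and let individuals enter at different times. The study is $\tau$ times longer than the longest follow-up. The number $\kappa$ measures the dependence of entry and censoring on $Z$: $\kappa=0$ means independence and $\kappa=\infty$ means no restriction. Put
$$\Psi_0=n^{-\frac{2\gamma}{2\gamma+1}}+\frac{s^2}{n^2},\qquad \Psi=\min\Big\{\kappa^2\frac sn,\ \sqrt\tau\,\frac{s^2}{n^2},\ \Big(\frac sn\Big)^{\frac{8\gamma}{4\gamma+1}}\Big\}.\tag{2}$$
We assume sub-Gaussian covariates, a non-degenerate information matrix, risk sets of comparable sizes, hazards bounded above and below, and smoothness $\gamma\ge1/2$. The lower bounds also assume polynomial scalings with $s\ll n$ and $p\gg s^2$. There are three results.

1. The minimax risk is $\Psi_0$ up to logarithms, for all $\kappa$ and $\tau$.
2. One polynomial-time estimator has risk at most $\Psi_0+\Psi$ up to logarithms. It uses none of $s$, $\gamma$, $\kappa$, and it satisfies a non-asymptotic oracle inequality.
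3. Under a planted clique conjecture of Brennan and Bresler (2020), no polynomial-time estimator has risk $O(n^{-\eta}(\Psi_0+\Psi))$ for any $\eta>0$. This holds even if only the censoring depends on the covariates.

So there is no polynomial gap under independent entry and censoring, and none in a closed cohort ($\tau=1$). Under the conjecture, a gap can open as soon as $\tau$ and $\kappa^2n/s$ are both positive powers of $n$. For instance, let $\gamma=1$, $s=n^{2/3}$, $p=n^2$ and $\tau\ge n^{4/15}$. The minimax rate is $n^{-2/3}$, and it is reached in polynomial time if $\kappa\le n^{-1/6}$. The best polynomial-time rate is $n^{-8/15}$ once $\kappa\ge n^{-1/10}$.

The reason is as follows. The bias of a plug-in estimator at time $t$ is driven by the mean of $(\beta_0-\hat\beta)^TZ$ over the risk set. If $\kappa=0$, risk sets differ only through the loss of high-risk individuals, and the bias lies near a computable space of logarithmic dimension. Dependent censoring can push successive risk sets in opposite ways along a hidden sparse direction. Finding that direction amounts to finding a planted biclique.

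Several tools come from elsewhere. Our weights combine residual balancing (Athey et al., 2018) and online debiasing (Deshpande et al., 2023) with the approachability argument of Blackwell (1956). Our semidefinite program uses the dual form of the relaxation of d'Aspremont et al. (2007), and the last step is a linear aggregation (Nemirovski, 2000). Reductions from planted clique to statistical problems go back to Berthet and Rigollet (2013), Ma and Wu (2015) and Gao et al. (2017). We use the Gaussianization of Ma and Wu and the block rotations of Brennan and Bresler. The new part of the reduction is a family of censoring mechanisms under which Cox data can be simulated without knowing $\alpha_0$ or $\beta_0$.

Section 2 gives the framework and Section 3 the estimator. Section 4 contains the oracle inequalities and Section 5 the lower bounds. Proofs are in Section 6, and Appendix A treats the preliminary Lasso estimator.

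## 2 Notations and preliminaries

### 2.1 Framework with counting processes

The study period is rescaled to $[0,1]$, and $\tau\ge1$ is a known integer. An individual has covariates $Z$, an entry time $L$ and a censoring time $T^c$, with $0\le L\le T^c\le\min(1,L+1/\tau)$. Given $(Z,L,T^c)$, the event time $T>L$ has hazard $\tau\alpha_0(t)e^{\beta_0^TZ}$ on $(L,1]$. The factor $\tau$ comes from rescaling (1).

We observe $n\ge8$ independent copies of $(Z,L,X,\Delta)$, where $X=T\wedge T^c$ and $\Delta=\mathbf 1\{T\le T^c\}$. Set
$$Y(t)=\tau\mathbf 1\{L<t\le X\},\qquad N(t)=\Delta\mathbf 1\{X\le t\},\qquad M(t)=N(t)-\int_0^t\alpha_0e^{\beta_0^TZ}Y.$$
Then $M$ is a martingale and $\int Y\le1$. Integrals without limits are over $[0,1]$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2[0,1]$, $|\cdot|_q$ for entrywise $\ell_q$-norms, and $\|\cdot\|_{L^q}$ for moment norms. The projection on histograms with $2^j$ equal bins is $\Pi_j$. Let
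$$\ell=\log(np\tau),\qquad\varepsilon=(s+\sqrt n)/n.$$
The letters $c,C$ denote positive constants that do not depend on $n,p,s,\tau,\kappa$; in the lower bounds they may depend on the fixed exponents. The notation $a\lesssim b$ means $a\le C\ell^{c_*}b$ with a numerical exponent $c_*$.

### 2.2 Assumptions

Fix a known constant $B\ge50$.

**Assumption 2.1.**

(i) $\mathbb E\exp\{(v^TZ)^2/B^2\}\le2$ for every unit vector $v$.

(ii) $B^{-1}\le\mathbb EY(t)\le B$ for almost every $t$.

(iii) $\mathbb E\int(v^TZ-h(t))^2Y(t)\,dt\ge|v|_2^2/B$ for all $v\in\mathbb R^p$ and $h\in L^2$.

(iv) $\beta_0$ has at most $s$ nonzero entries, where $1\le s\le n$, and $|\beta_0^TZ|\le B$ almost surely.

(v) $B^{-1}\le\alpha_0\le B$, and $\|\alpha_0-\Pi_j\alpha_0\|^2\le B2^{-j}$ for all $j\ge0$.

**Assumption 2.2.** The law of $(L,T^c)$ given $Z$ has a density, with respect to the marginal law of $(L,T^c)$, that differs from $1$ by at most $\kappa$. For $\kappa=\infty$ nothing is assumed.

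For $\gamma\ge1/2$, let $\mathcal P_\gamma=\mathcal P_\gamma(p,s,\tau,\kappa)$ be the set of models that satisfy both assumptions and whose baseline has norm at most $B$ in the Besov space $\mathcal B^\gamma_{2,\infty}[0,1]$.

**Remark 2.3.** Condition (i) places the reference value $Z=0$, which defines $\alpha_0$, inside the population. It neither implies nor follows from the bound on coordinates used by Guilloux et al. (2015a). Condition (iii) bounds the smallest eigenvalue of the Cox information from below. The approximation bound in (v) holds, for a suitable $B$, for functions of bounded variation and in $\mathcal B^\gamma_{2,\infty}$ with $\gamma\ge1/2$. No sparsity or smoothness is imposed on the censoring mechanism or on the inverse information.

## 3 Estimation procedure

For the upper bounds we suppose that $4n$ individuals are observed, which changes only constants. We split them into four samples of size $n$.

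### 3.1 Preliminary estimation of $\beta_0$ and $\alpha_0$

Let $K=B+\log B+1$, and let $F$ be a convex function with $F'(x)=\exp(x\wedge K)$. On the first sample, define
$$\mathcal L_n(g,\beta)=\frac1n\sum_{i=1}^n\Big\{\int F(g+\beta^TZ_i)Y_i-\int(g+\beta^TZ_i)\,dN_i\Big\}.$$
Let $(\hat g,\hat\beta)$ minimize $\mathcal L_n(g,\beta)+\lambda|\beta|_1$ over $|\beta|_2\le B^{3/2}$ and over histograms $g$ with $D_*=2^{j_*}\in[\sqrt n,2\sqrt n)$ bins and $|g|\le\log B$. Put $\check\alpha=e^{\hat g}$ and $\delta=\beta_0-\hat\beta$.

**Proposition 3.1.** Let Assumption 2.1 hold, and take $\lambda=C_0\sqrt{\ell/n}$ with $C_0=C_0(B)$ large enough. With probability at least $1-1/n$,
$$\|\check\alpha-\alpha_0\|^2+|\delta|_2^2\le C\ell\varepsilon,\qquad|\delta|_1^2\le C\ell n\varepsilon^2.\tag{3}$$

Let $\varrho(Z)$ be $\exp(\hat\beta^TZ)$ truncated to $[e^{-B-1},e^{B+1}]$, and let $W(t)=\varrho(Z)Y(t)$.

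### 3.2 Estimation of linear functionals by sequential balancing

Given $h\in L^2$ and $\xi\in\mathbb R^p$, we estimate $\langle h,\alpha_0\rangle+\xi^T\delta$ from a new sample by
$$\hat T(h,\xi)=\frac1n\sum_{i=1}^n\int w_i\,dN_i.$$
Weights optimized on the whole sample would not be predictable, because $Y_i$ reveals the outcome. We therefore choose them one individual at a time.

Let $\mathcal I$ be the set of dyadic intervals of length at least $2^{-J}$, where $2^J\in[n,2n)$. Put $q=2\lceil\ell\rceil$ and $\nu^2=\|h\|^2+|\xi|_2^2$. The imbalances after $i\ge0$ individuals are
$$y_i=\Big(\sum_{k\le i}\int_I(w_kW_k-h)\Big)_{I\in\mathcal I},\qquad z_i=\sum_{k\le i}\Big(Z_k\int w_k\check\alpha W_k-\xi\Big).$$
Let $g_i=\sum_Iy_{i,I}\mathbf 1_I$, and let $\theta_i$ be the gradient of $\frac12|\cdot|_q^2$ at $z_i$. The next weight is
$$w_{i+1}(t)=-C_1\,(|h(t)|+\nu)\,\operatorname{sign}\big\{g_i(t)+\check\alpha(t)\theta_i^TZ_{i+1}\big\}.$$

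**Proposition 3.2.** Let Assumption 2.1 hold and let $C_1=C_1(B)$ be large enough. Conditionally on a first sample that satisfies (3),
$$\mathbb E\big\{\hat T(h,\xi)-\langle h,\alpha_0\rangle-\xi^T\delta\big\}^2\lesssim(\|h\|^2+|\xi|_2^2)\,\varepsilon^2.$$

### 3.3 Estimation of $\alpha_0$

**Collection of models.** Fix an integer $r_0\ge1$. For $2^m\le\sqrt n$, let $S_m$ be the space of piecewise polynomials of degree less than $r_0$ on $2^m$ equal intervals. Its dimension is $D_m=r_02^m$, and $\alpha_m$ is the orthogonal projection of $\alpha_0$ on it. The vector $\varphi$ of an orthonormal basis satisfies $|\varphi(t)|_2^2\le CD_m$.

**Plug-in estimators.** On the second sample, compute
$$\hat G=\frac1n\sum_i\int\varphi\varphi^TW_i,\quad\hat\Gamma=\frac1n\sum_i\int\varphi\,dN_i,\quad U_i=\int\varphi\,\check\alpha W_i,\quad\hat A=\frac1n\sum_iU_iZ_i^T.$$
Using a pseudo-inverse if needed, set
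$$\hat\alpha_m=\varphi^T\hat G^{-1}\hat\Gamma,\qquad\hat b_{m,j}=\varphi^T\hat G^{-1}\frac1n\sum_iU_i\varrho(Z_i)^j,\quad0\le j\le\lceil\ell\rceil.$$
Apart from the choice of $\varrho$, $\hat\alpha_m$ is the least-squares estimator of Guilloux et al. (2015a). Its first-order bias is $\varphi^T\hat G^{-1}\hat A\delta$. The functions $\hat b_{m,j}$ nearly span this bias when $\kappa$ is small.

**Corrected estimators.** The rows of $\hat A$ have too large a norm for Proposition 3.2. We split $\hat A$ into a matrix of small norm and a matrix that acts weakly on sparse vectors. With $d=D_m\wedge\tau$, minimize
$$\mathcal V=|A'|_2^2+\frac nd\,a+\frac n{\sqrt d}\,|H|_\infty\quad\text{subject to}\quad(\hat A-A')^T(\hat A-A')\preceq aI_p+H,\tag{4}$$
over $A'\in\mathbb R^{D_m\times p}$, $a\ge0$ and symmetric $H$. By a Schur complement, this is a semidefinite program. On the third sample, apply $\hat T(0,\cdot)$ to each row of $A'$, which gives a vector $\hat{\mathbf t}$. Set
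$$\tilde\alpha_m=\varphi^T\hat G^{-1}(\hat\Gamma-\hat{\mathbf t}).$$

**Final estimator.** Let $\hat S$ be the span of all the $\hat\alpha_m$, $\hat b_{m,j}$ and $\tilde\alpha_m$. Its dimension is at most $C\ell^2$. Take an orthonormal basis $(h_k)$ of $\hat S$, and compute $\sum_k\hat T(h_k,0)h_k$ on the fourth sample. The estimator $\hat\alpha$ is this function truncated to $[0,B]$.

The running time is polynomial in $(n,p)$. Here and in Section 5, real arithmetic, standard special functions and draws from standard laws have unit cost. The proofs are unchanged if the Lasso is solved to accuracy $1/n$ and (4) to accuracy $1$.

**An exhaustive variant.** Let $\|E\|_{(D)}$ be the largest operator norm of a submatrix of $E$ with at most $D$ columns. The estimator $\hat\alpha^*$ is defined like $\hat\alpha$, except that $A'$ minimizes
$$\mathcal V=|A'|_2^2+\frac n{D_m}\|\hat A-A'\|_{(D_m)}^2.\tag{5}$$

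## 4 Non-asymptotic oracle inequalities

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, there are $C=C(B,r_0)$ and a numerical $c_*$ such that
$$\mathbb E\|\hat\alpha-\alpha_0\|^2\le C\min_m\Big\{\|\alpha_0-\alpha_m\|^2+\frac{D_m}n+\ell^{c_*}\min\Big(\sqrt{D_m\wedge\tau}\,\frac{s^2}{n^2},\ \kappa^2\frac sn\Big)\Big\}+C\ell^{c_*}\Big(\frac{s^2}{n^2}+\frac1n\Big)$$
and
$$\mathbb E\|\hat\alpha^*-\alpha_0\|^2\le C\min_m\Big\{\|\alpha_0-\alpha_m\|^2+\frac{D_m}n\Big\}+C\ell^{c_*}\Big(\frac{s^2}{n^2}+\frac1n\Big).$$

The first two terms are the squared bias and the variance that one has when $\beta_0$ is known, with no logarithmic loss. The last term is of second order in $s/n$, so the bounds remain informative far beyond $s=\sqrt n$. The remaining term appears only for the polynomial-time estimator. It can grow with $D_m$, and so it can change the best resolution.

**Corollary 4.2.** Let $1/2\le\gamma<r_0$. Uniformly over $\mathcal P_\gamma$,
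$$\mathbb E\|\hat\alpha^*-\alpha_0\|^2\lesssim\Psi_0,\qquad\mathbb E\|\hat\alpha-\alpha_0\|^2\lesssim\Psi_0+\Psi.$$

**Remark 4.3 (a known mechanism).** Suppose that $\kappa\le1/2$, and that the density and the marginal law in Assumption 2.2 are known. Let $1/\omega(t)$ be the mean of this density under the marginal law, given $L$ and $T^c\ge t$, with $Z$ held fixed. In the second sample, multiply $Y$ and $dN$ by $\omega$. Then $2/3\le\omega\le2$, and $\mathbb E[\omega(t)Y(t)\mid Z]$ is what $\mathbb E[Y(t)\mid Z]$ would be for $\kappa=0$. Lemma 6.3 and the part of the proof that uses it then apply with $\kappa=0$, so $\Psi$ disappears. Together with Theorem 5.3, this is a computational counterpart of the point made by Robins and Ritov (1997) on the value of knowing an ignorable mechanism.

## 5 Lower bounds

We call *polynomial regime* the scaling
$$s=\lfloor n^{a_1}\rfloor,\qquad p=\lfloor n^{a_2}\rfloor,\qquad\tau=\lfloor n^{a_3}\rfloor,\qquad\kappa\in\{0,\ n^{-a_4},\ \infty\},$$
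with fixed $0<a_1<1$, $a_2>2a_1$ and $a_3,a_4\ge0$. Estimators may depend on all these parameters and on $\gamma$.

**Theorem 5.1.** Let $\gamma\ge1/2$. In the polynomial regime, for $n$ large,
$$\inf_{\bar\alpha}\sup_{\mathcal P_\gamma}\mathbb E\|\bar\alpha-\alpha_0\|^2\ge c\Psi_0,$$
where the infimum is over all estimators.

Now consider a binary matrix with $p$ columns and $k+1$ blocks of $r$ rows. Under the null hypothesis, its entries are independent fair bits. Under the planted hypothesis, a set $\mathcal K$ with one row in each block and a set $\mathcal J$ of $s$ columns are drawn uniformly, and the entries of $\mathcal K\times\mathcal J$ are set to $1$.

**Assumption 5.2 (partite bipartite planted clique).** Let $r$ and $p$ tend to infinity, each polynomial in the other, with $k\le r^{1-\eta}$ and $s\le p^{1/2-\eta}$ for some $\eta>0$. Then no randomized polynomial-time test has both error probabilities tending to zero.

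This is a weak form of the $k$-BPC conjecture of Brennan and Bresler (2020, Conjecture 2.3 of the arXiv version). We do not derive it from the ordinary planted clique conjecture. An estimator is called polynomial-time if its value at any point can be computed in randomized polynomial time.

**Theorem 5.3.** Let Assumption 5.2 hold, and let $\gamma\ge1/2$ and $\eta>0$. In the polynomial regime, no polynomial-time estimator $\bar\alpha$ satisfies
$$\sup_{\mathcal P_\gamma}\mathbb E\|\bar\alpha-\alpha_0\|^2=O\big(n^{-\eta}(\Psi_0+\Psi)\big).$$
This remains true on the subclass where $L$ is independent of $Z$.

With Corollary 4.2, these theorems determine both exponents throughout the polynomial regime, the second one under Assumption 5.2. For example, let $\kappa=\infty$ and $\tau\ge n^{1/(2\gamma+1)}$. The exponent $2\gamma/(2\gamma+1)$ is attainable if and only if $a_1\le(4\gamma+4)/(8\gamma+4)$. Under Assumption 5.2, it is attainable in polynomial time if and only if $a_1\le(4\gamma+3)/(8\gamma+4)$. We do not determine the logarithmic factors, nor the optimal rates for $\gamma<1/2$ or $p\le s^2$.

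## 6 Proofs

### 6.1 Technical results

The first three results hold under the assumptions of Theorem 4.1, conditionally on a first sample that satisfies (3). We often use $1/n\le\varepsilon^2$ and $D_m/n\le C\varepsilon$.

**Lemma 6.1.** For almost every $t$ and every random variable $\chi\ge0$,
$$\mathbb E[Y(t)\chi]\le C\|\chi\|_{L^\ell}.\tag{6}$$
Moreover,
$$\alpha_0e^{\beta_0^TZ}Y=(\alpha_0+\check\alpha\,\delta^TZ+R)\,W,\tag{7}$$
where $\mathbb E\int R^2W\lesssim\varepsilon^2$ and $\mathbb E[R(t)^2Y(t)]\lesssim1$.

**Proposition 6.2.** The optimal values of (4) and (5) satisfy $\mathbb E\mathcal V\lesssim1$.

**Lemma 6.3.** There is a polynomial $\pi$ of degree at most $\lceil\ell\rceil$ such that $\zeta_i=\delta^TZ_i-\pi(\varrho(Z_i))$ satisfies, for every $m$,
$$\mathbb E\Big|\frac1n\sum_iU_i\zeta_i\Big|_2^2\lesssim\kappa^2\varepsilon+\varepsilon^2.$$

The lower bounds use the following design. Let $\phi$ be the standard normal density. For a set $\mathcal J$ of $s$ coordinates, put $v=\mathbf 1_{\mathcal J}/\sqrt s$ and $Z=xv+Z^\perp$, where $Z^\perp$ is standard Gaussian on $v^\perp$. Let $L$ be uniform on $\{0,1/\tau,\dots,1-1/\tau\}$. The variables $x$, $Z^\perp$ and $L$ are independent.

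**Lemma 6.4.** In this design, suppose that $x$ is supported on an interval with endpoints $\pm\ell+o(1)$, on which its density is uniformly $(1+o(1))\phi$. Suppose that $\beta_0=b'v$ with $|b'|\ell\le1$, and that $\mathbb P(X=L+1/\tau\mid Z,L)\ge1/45$. Then Assumption 2.1(i)–(iv) holds for $n$ large.

We also fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and $\psi\ge1$ on $[1/4,3/4]$.

### 6.2 Proofs of the main theorems

#### 6.2.1 Proof of Theorem 4.1

The event where (3) fails contributes at most $B^2/n$ to the risk. We condition on a first sample that satisfies (3). By Pythagoras' theorem and Proposition 3.2 on the fourth sample,
$$\mathbb E\|\hat\alpha-\alpha_0\|^2\le\mathbb E\operatorname{dist}^2(\alpha_0,\hat S)+C\ell^{c_*}\varepsilon^2,\tag{8}$$
and likewise for $\hat\alpha^*$.

Fix $m$. We have $\mathbb E\hat G\succeq2cI$, and the matrices $\int\varphi\varphi^TW_i$ are positive semidefinite with norm at most $CD_m\le C\sqrt n$. By the matrix Chernoff inequality (Tropp, 2012), the event $\mathcal G=\{\hat G\succeq cI\}$ fails with probability at most $D_me^{-c\sqrt n}\le C/n$. Since $\operatorname{dist}(\alpha_0,\hat S)\le B$, it suffices to work on $\mathcal G$.

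Write $\alpha_m=\varphi^T\mathbf a$. By (7),
$$\hat\Gamma=\hat G\mathbf a+\hat A\delta+\mathbf r+\mathbf m,\qquad\mathbf r=\frac1n\sum_i\int\varphi\,(\alpha_0-\alpha_m+R_i)W_i,\qquad\mathbf m=\frac1n\sum_i\int\varphi\,dM_i.$$
The martingale isometry gives $\mathbb E|\mathbf m|_2^2\le CD_m/n$. The quantity $\mathbf r^T\hat G^{-1}\mathbf r$ is the squared norm of a projection, so it is at most $n^{-1}\sum_i\int(\alpha_0-\alpha_m+R_i)^2W_i$. Hence
$$\mathbb E\big[|\hat G^{-1}(\mathbf r+\mathbf m)|_2^2\mathbf 1_{\mathcal G}\big]\le C\big\{\|\alpha_0-\alpha_m\|^2+D_m/n+\ell^{c_*}\varepsilon^2\big\}.\tag{9}$$

We exhibit two elements of $\hat S$. The first is $\tilde\alpha_m$, whose coefficient vector is $\mathbf a+\hat G^{-1}(\hat A\delta-\hat{\mathbf t}+\mathbf r+\mathbf m)$. Put $\omega_m=\sqrt{D_m\wedge\tau}$ for (4) and $\omega_m=1$ for (5). In both cases,
$$|(\hat A-A')\delta|_2^2\le2\mathcal V\Big(\frac{D_m}n|\delta|_2^2+\frac{\omega_m}n|\delta|_1^2\Big)\lesssim\mathcal V\omega_m\varepsilon^2.$$
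For (4), this follows from $\delta^TH\delta\le|H|_\infty|\delta|_1^2$. For (5), it follows from $|E\delta|_2\le\|E\|_{(D)}(|\delta|_2+|\delta|_1/\sqrt D)$, obtained by cutting $\delta$ into groups of $D$ coordinates of decreasing size.

Given the second sample, Proposition 3.2 yields $\mathbb E|\hat{\mathbf t}-A'\delta|_2^2\lesssim|A'|_2^2\varepsilon^2\le\mathcal V\varepsilon^2$. By Proposition 6.2,
$$\mathbb E|\hat A\delta-\hat{\mathbf t}|_2^2\lesssim\omega_m\varepsilon^2.\tag{10}$$

The second element is $\hat\alpha_m-\sum_j\pi_j\hat b_{m,j}$, where the $\pi_j$ are the coefficients of $\pi$. Its coefficient vector is $\mathbf a+\hat G^{-1}(n^{-1}\sum_iU_i\zeta_i+\mathbf r+\mathbf m)$. Combining (8)–(10) with Lemma 6.3, the risk is at most
$$C\big\{\|\alpha_0-\alpha_m\|^2+D_m/n+\ell^{c_*}\min(\omega_m\varepsilon^2,\kappa^2\varepsilon)+\ell^{c_*}\varepsilon^2\big\}.$$
If $s\ge\sqrt n$, then $\varepsilon\le2s/n$. Otherwise $\varepsilon^2\le4/n$, and $\ell^{c_*}\omega_m\varepsilon^2\le C(D_m+\ell^{2c_*})/n$. Both inequalities follow after enlarging $c_*$. ∎

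#### 6.2.2 Proof of Corollary 4.2

We have $\|\alpha_0-\alpha_m\|\le CD_m^{-\gamma}$ (DeVore and Lorentz, 1993). Take $D_m$ of order $n^{1/(2\gamma+1)}\le\sqrt n$. This gives the bound for $\hat\alpha^*$, and the bound for $\hat\alpha$ with either of the first two terms of $\Psi$. For the third term, take $D_m$ of order $\min\{n^{1/(2\gamma+1)},(n/s)^{4/(4\gamma+1)}\}$. ∎

#### 6.2.3 Proof of Theorem 5.1

We use the design of Lemma 6.4 with $T^c=L+1/\tau$, so that Assumption 2.2 holds with $\kappa=0$.

First let $\beta_0=0$, let $x$ be standard normal conditioned on $|x|\le\ell$, and let $D=\lceil n^{1/(2\gamma+1)}\rceil$. For $c_0$ small, the baselines $1+c_0D^{-\gamma}\sum_du_d\psi(Dt-d+1)$, $u\in\{0,1\}^D$, give models in $\mathcal P_\gamma$. The Kullback–Leibler divergence between neighbouring samples is at most $Cn\|\alpha-\alpha'\|^2\le Cc_0^2$. Assouad's lemma (Tsybakov, 2009) gives the lower bound $cn^{-2\gamma/(2\gamma+1)}$.

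For the second term we use a mixture over supports, as in Cai and Guo (2017). Let $b^2=c_0s/n$ and $\iota\in\{0,1\}$. Let $y=x-\iota b$ have density proportional to $\phi(y)\exp(e^{by})\mathbf 1\{|y|\le\ell\}$. Take $\beta_0=bv$ and $\alpha_0=e^{-\iota b^2}$. Since $b\ell\to0$, Lemma 6.4 shows that these models belong to $\mathcal P_\gamma$.

Let $N^*$ be Poisson with mean $e^{by}$ given $Z$. The pair $(X,\Delta)$ can be generated from the first of $N^*$ uniform points of $[L,L+1/\tau]$. So we may suppose that $(N^*,Z)$ is observed. The density of $(N^*,y)$ at $(j,y)$ is proportional to
$$\frac{e^{b^2j^2/2}}{j!}\,\phi(y-bj)\,\mathbf 1\{|y|\le\ell\}.$$
Replace the indicator by $\mathbf 1\{j\le\ell\}$. Both laws give mass $1-o(1/n)$ to $\{|y|\le\ell,\ j\le\ell\}$ and agree conditionally on it. Their total variation distance is therefore $o(1/n)$.

Under the new law, $N^*$ has a distribution $Q$ with bounded second moment that does not depend on $(\iota,\mathcal J)$, and $Z\mid N^*\sim\mathcal N(b(N^*+\iota)v,I_p)$. Draw $\mathcal J$ uniformly and compare the resulting mixture of samples with $(Q\otimes\mathcal N(0,I_p))^{\otimes n}$. For an independent copy $\mathcal J'$,
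$$1+\chi^2=\mathbb E\big[\big(\mathbb E_Qe^{b^2(N^*+\iota)^2v^Tv'}\big)^n\big]\le\mathbb Ee^{Cc_0|\mathcal J\cap\mathcal J'|}\le\Big\{1+\frac sp(e^{Cc_0}-1)\Big\}^s.$$
The last step compares the hypergeometric law with the binomial law (Hoeffding, 1963). As $p\ge s^2$, for small $c_0$ the mixtures for $\iota=0$ and $\iota=1$ are within total variation distance $1/2$. Their baselines differ by at least $b^2/2$. Le Cam's lemma gives the lower bound $c(s/n)^2$. ∎

#### 6.2.4 Proof of Theorem 5.3

By Theorem 5.1, we may assume that $\Psi/\Psi_0$ grows as a positive power of $n$. We may also assume $\eta\le1/4$. Suppose that a polynomial-time estimator $\bar\alpha$ has risk $O(n^{-\eta}\Psi)$. We build a test that contradicts Assumption 5.2.

**Step 1: parameters.** Let
$$D=\big\lfloor\min\{(\kappa^2n/s)^2,\ \tau,\ (n/s)^{4/(4\gamma+1)}\}\big\rfloor.$$
Then $\Psi$ is of order $\sqrt D(s/n)^2$, and $\sqrt D(s/n)^2\le D^{-2\gamma}$. Comparing with $\Psi_0$ gives $n^c\le D\le\sqrt n$ for large $n$.

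Let $r$ be the power of two in $[D^{1/2+\eta},2D^{1/2+\eta})$, and let $k=\lceil D/r\rceil$. Then $D\le kr\le2D$ and $\frac12n^{-\eta/2}\sqrt D\le k\le\sqrt D$. The values $(k,r,s,p)$ fall under Assumption 5.2. Put
$$b^2=\frac s{n\ell^2},\qquad\sigma^2=\frac{sk}{n\ell^4},\qquad\theta=\frac\sigma{\ell^2}.$$
Since $\gamma\ge1/2$, we have $\sqrt D\le(n/s)^{2/3}$. So, for large $n$,
$$b\le\theta,\qquad\sigma^2\ell^4\le\min\{\kappa^2,(s/n)^{1/3}\},\qquad cn^{-\eta/2}\Psi\le(\theta b)^2\ell^{10}\le D^{-2\gamma}.\tag{11}$$

**Step 2: a family of Cox models.** Divide $[0,1]$ into $D$ equal cells, and let $d(t)=\max(1,\lceil Dt\rceil)$ be the cell of $t$. For $u\in\{-1,1\}^D$, set
$$\vartheta(t)=\theta\,u_{d(t)}\,\psi(Dt-d(t)+1).$$
Let $f$ be the $\mathcal N(0,1+\sigma^2)$ density. In the design of Lemma 6.4, draw $x$ from $f$ conditioned on $|x|\le\ell$. Take
$$\beta_0=\frac{bv}{1+\sigma^2},\qquad\alpha_0(t)=\exp\Big\{-\frac{b\vartheta(t)+b^2/2}{1+\sigma^2}\Big\},\qquad\text{so that}\quad\alpha_0e^{\beta_0^TZ}=\frac{f(x-\vartheta-b)}{f(x-\vartheta)}.$$
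Censoring is defined as follows. Given $(Z,L)$, we have $T^c>L$ with probability $f(x-\vartheta(L))/\{2f(x)\}$. In that case, $T^c$ has hazard $\tau\lambda_c$ on $(L,L+1/\tau)$, where
$$\lambda_c=3+\frac{\vartheta'}\tau\,\frac{f'(x-\vartheta)}{f(x-\vartheta)}-\frac{f(x-\vartheta-b)}{f(x-\vartheta)},$$
and the remaining mass is at $L+1/\tau$. Call this model $P_{u,\mathcal J}$. Adding the two hazards and integrating gives
$$\mathbb P(X\ge t\mid Z,L)=\tfrac12e^{-3\tau(t-L)}\,\frac{f(x-\vartheta(t))}{f(x)},\qquad L<t\le L+1/\tau.\tag{12}$$

Since $D\le\tau$, we have $|\vartheta'|/\tau\le C\theta$. On $|x|\le\ell$, the probability of $T^c>L$ is therefore $\frac12+O(\sigma/\ell)$, and $\lambda_c=2+O(\sigma/\ell)$. So the model is well defined. The law of $(L,T^c)$ given $Z$ has density $1+O(\sigma/\ell)$ with respect to a fixed law, and hence with respect to its marginal. By (11), Assumption 2.2 holds.

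Lemma 6.4 applies by (12). The function $\alpha_0$ is a constant tending to $1$ plus a function whose $j$-th derivative is $O(\theta bD^j)$ for each $j\ge0$. By (11), the latter has Hölder norm of order $\gamma$ tending to zero. Hence $P_{u,\mathcal J}\in\mathcal P_\gamma$ for large $n$.

**Step 3: generating the outcome before the covariates.** Let $P^\circ$ be the law of $(L,X,\Delta)$ when $b=\theta=0$. It does not depend on $(u,\mathcal J)$. Define a signed measure by drawing $(L,X,\Delta)$ from $P^\circ$ and giving $y=x-\vartheta(X)$ the density in the middle column below. There, $\vartheta$ and $\vartheta'$ are evaluated at $X$.

| Outcome | Density of $y$ | $q_u(g)$ |
|---|---|---|
| censored at $L$ | $2f(y+\vartheta)-f(y)$ | $2\phi(g+e_0)-\phi(g)$ |
| event | $f(y-b)$ | $\phi(g-ue_2)$ |
| censored in $(L,L+1/\tau)$ | $\frac12\{3f(y)+\tau^{-1}\vartheta'f'(y)-f(y-b)\}$ | $\frac12\{3\phi(g)+e_1\phi'(g)-\phi(g-ue_2)\}$ |
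| censored at $L+1/\tau$ | $f(y)$ | $\phi(g)$ |

Each density integrates to one. Multiplying (12) by $f(x)$ and by each hazard shows that the law of $(x,L,X,\Delta)$ under $P_{u,\mathcal J}$ is this signed measure, restricted to $|x|\le\ell$ and normalized. The two differ by $O(e^{-c\ell^2})$ in total variation norm.

Each middle entry is the convolution of $\phi$ with the same expression for the $\mathcal N(0,\sigma^2)$ density in place of $f$. In this step and in the table, write $u$ for $u_{d(X)}$, and write the variable of the second factor as $u\sigma g$. Then $g$ has the signed density $q_u$ of the last column, with
$$e_0=\frac{u\vartheta(X)}\sigma,\qquad e_1=\frac{u\vartheta'(X)}{\tau\sigma},\qquad e_2=\frac b\sigma.$$
These three numbers are $O(\ell^{-2})$ and do not depend on $u$.

Extend $q_u$ to $u\in[-1,1]$ by the same formulas, and let $F_u(g)=\int_{-\infty}^gq_u$. On $[-\ell,\ell]$ we have $q_u=(1+o(1))\phi$ and $|\partial_uF_u|\le Ce_2\phi$. Draw $V$ uniformly on $[0,1]$. Let $g_u$ solve $F_u(g)=V$ in $[-\ell,\ell]$, with $g_u=-\ell$ if $V<F_u(-\ell)$ and $g_u=\ell$ if $V>F_u(\ell)$. The law of $g_u$ is within $O(e^{-c\ell^2})$ of $q_u$. Implicit differentiation in $u$ gives $|g_1-g_{-1}|\le Ce_2$. Put
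$$m^{(0)}=\tfrac\sigma2(g_1-g_{-1}),\qquad m^{(1)}=\sigma e_0+\tfrac\sigma2(g_1+g_{-1}).$$
Then $\vartheta(X)+u\sigma g_u=m^{(0)}+um^{(1)}$ for $u=\pm1$, and
$$|m^{(0)}|\le Cb,\qquad|m^{(1)}|\le2\sigma\ell.\tag{13}$$

In summary, $(L,X,\Delta,m^{(0)},m^{(1)})$ can be drawn without knowing $(u,\mathcal J)$. If then
$$Z\sim\mathcal N\big((m^{(0)}+u_{d(X)}m^{(1)})\,v,\ I_p\big),\tag{14}$$
the law of $(Z,L,X,\Delta)$ is within $o(1/n)$ of its law under $P_{u,\mathcal J}$.

**Step 4: covariates from the binary matrix.** Suppose that the matrix is planted, and condition on $(\mathcal K,\mathcal J)$. Let $\mu=\ell^{-3/4}$. Replace each $1$ by a draw from $\phi(\cdot-\mu)$. Replace each $0$ by a draw from the density proportional to $\{2\phi-\phi(\cdot-\mu)\}_+$. The discarded negative part has mass $O(e^{-c\ell^{3/2}})$. So, up to $o(1)$ in total variation, the result is $\mu\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal J}^T$ plus a standard Gaussian matrix.

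Number the blocks $0,\dots,k$. Multiply each of the blocks $1,\dots,k$ on the left by $\mathbf H/\sqrt r$, where $\mathbf H$ is an $r\times r$ Hadamard matrix, and keep the first $D$ resulting rows. They are independent, with
$$G_d\sim\mathcal N\big(\mu\sqrt{s/r}\;u_dv,\ I_p\big),\qquad1\le d\le D.$$
In each block, the signs $u_d$ form the column of $\mathbf H$ indexed by the planted row.

We run the rest of the procedure $r$ times, taking for $G_0$ each row of block $0$ in turn. We analyse the run in which it is the planted row, so that $G_0\sim\mathcal N(\mu\sqrt s\,v,I_p)$.

Draw $n$ independent copies of the variables of Step 3. Define the $n\times(D+1)$ matrix $\mathbf C$ by
$$\mathbf C_{i0}=\frac{m_i^{(0)}}{\mu\sqrt s},\qquad\mathbf C_{id}=\frac{m_i^{(1)}\mathbf 1\{d(X_i)=d\}}{\mu\sqrt{s/r}}.$$
Each cell has $P^\circ$-probability at most $3/D$. With probability $1-o(1)$, each cell thus contains at most $6n/D$ of the $X_i$. By (13), the squared norm of column $0$ is at most $Cnb^2/(\mu^2s)=o(1)$. That of any other column is at most $Cn\sigma^2\ell^2r/(D\mu^2s)=o(1)$. The columns $1,\dots,D$ have disjoint supports, so $\mathbf C$ has operator norm at most $1$. We abandon the run if this fails.

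Let $\mathbf G$ have rows $G_0,\dots,G_D$, and let $\Xi$ be an independent standard Gaussian $n\times p$ matrix. Given the draws of Step 3, the rows $Z_i$ of
$$\mathbf C\mathbf G+(I_n-\mathbf C\mathbf C^T)^{1/2}\,\Xi$$
are independent and satisfy (14). The simulated sample is therefore within $o(1)$ of a sample from $P_{u,\mathcal J}$.

**Step 5: decoding.** Apply $\bar\alpha$ to this sample. Draw $t_d$ uniformly in the middle half of cell $d$. Let $\hat u_d=1$ if $\bar\alpha(t_d)<\exp\{-b^2/(2+2\sigma^2)\}$, and $\hat u_d=-1$ otherwise. A wrong sign implies $|\bar\alpha(t_d)-\alpha_0(t_d)|\ge c\theta b$. Under $P_{u,\mathcal J}$, the expected number of wrong signs is thus at most $CDn^{-\eta}\Psi/(\theta b)^2$, which is $o(D)$ by (11). By Markov's inequality and Step 4, the simulated sample gives $o(D)$ wrong signs with probability $1-o(1)$.

Two columns of $\mathbf H$ differ in $r/2$ places. Choosing the nearest column recovers the planted row in every complete block with fewer than $r/4$ wrong signs. We obtain $k$ rows, all but $o(k)$ of which are planted.

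With probability at least $1-pe^{-ck}$, every column outside $\mathcal J$ has at most $0.6k$ ones in the planted rows of blocks $1,\dots,k$. Then $\mathcal J$ is exactly the set of columns with at least $0.8k$ ones in the decoded rows.

The test declares the matrix planted if some run returns $s$ columns on which at least $k+1$ rows are identically $1$. Under the planted hypothesis, it does so with probability $1-o(1)$. Under the null hypothesis, such a submatrix exists with probability at most $p^s\{(k+1)r\}^{k+1}2^{-(k+1)s}$. This tends to zero, since $k$ and $s$ are at least $n^c$. The test runs in polynomial time, which contradicts Assumption 5.2. ∎

### 6.3 Proofs of the technical propositions and lemmas

#### 6.3.1 Proof of Lemma 6.1

Since $Y(t)\in\{0,\tau\}$ and $\mathbb EY(t)\le B$, its norm in $L^{\ell/(\ell-1)}$ is at most $B\tau^{1/\ell}\le eB$. Hölder's inequality gives (6). Equation (7) holds with
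$$R=(\alpha_0-\check\alpha)\,\delta^TZ+\alpha_0\big\{e^{\beta_0^TZ}/\varrho(Z)-1-\delta^TZ\big\}.$$
The term in braces is at most $C(\delta^TZ)^2$ in absolute value. Indeed, if $|\delta^TZ|\le1$ there is no truncation and Taylor's formula applies; otherwise we use that the ratio is bounded. By (6) and Assumption 2.1(i),
$$\mathbb E[R(t)^2Y(t)]\lesssim(\alpha_0-\check\alpha)^2(t)\,|\delta|_2^2+|\delta|_2^4.$$
Both claims follow from (3) and $|\delta|_2\le2B^{3/2}$. ∎

#### 6.3.2 Proof of Proposition 3.2

**An $L^1$ lower bound.** Let $V=\tilde g(t)+\theta^TZ$ with $\tilde g$ bounded, and consider the measure $\mathbb Q=Y(t)\,dt\,d\mathbb P$. Put
$$V_0=V-\mathbb E_{\mathbb Q}[V\mid t]=\theta^TZ-\mathbb E_{\mathbb Q}[\theta^TZ\mid t].$$
For the norms of $\mathbb Q$, Jensen's inequality gives $\|V_0\|_1\le2\|V\|_1$ and $\|V_0\|_4\le C|\theta|_2$. Assumption 2.1(iii) gives $\|V_0\|_2\ge c|\theta|_2$. Since $\|V_0\|_2\le\|V_0\|_1^{1/3}\|V_0\|_4^{2/3}$,
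$$\mathbb E\int|V|Y\ge c|\theta|_2.\tag{15}$$

**The imbalances stay small.** Let $\Phi_i=\frac12|y_i|_2^2+\frac12|z_i|_q^2$. Condition on the first $i$ individuals and drop the indices. Write $y'$ and $z'$ for the next increments, and put $V=g/\check\alpha+\theta^TZ$. For $q\ge2$ we have (Dümbgen et al., 2010)
$$\tfrac12|z+z'|_q^2\le\tfrac12|z|_q^2+\theta^Tz'+\tfrac{q-1}2|z'|_q^2.$$
The first-order part of the increment of $\Phi$ is
$$y^Ty'+\theta^Tz'=-C_1\int(|h|+\nu)\,\check\alpha|V|W-\langle g,h\rangle-\theta^T\xi.$$
By Assumption 2.1(ii), the Cauchy–Schwarz inequality and (15),
$$|\langle g,h\rangle|+|\theta^T\xi|\le C\,\mathbb E\int|h||V|Y+C\nu|\theta|_2\le C\,\mathbb E\int(|h|+\nu)|V|Y.$$
Since $\check\alpha W\ge cY$, the first-order part has nonpositive conditional mean when $C_1$ is large.

For the second-order part, $|y'|_2^2\le(J+1)(\int|wW-h|)^2$ and $|z'|_q\le C|Z|_\infty\int|w|Y+\nu$. Also $(\int|w|Y)^2\le\int w^2Y$. By (6), $\mathbb E[|Z|_\infty^2Y(t)]\le C\ell$. The second-order part thus has mean $\lesssim\nu^2$. Summing over $i$,
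$$\mathbb E\big(|y_n|_2^2+|z_n|_\infty^2\big)\lesssim n\nu^2.\tag{16}$$

**The error.** Write $\Pi_J\alpha_0=\sum_{I\in\mathcal I}a_I\mathbf 1_I$, where $a_I$ is the value of $(\Pi_j-\Pi_{j-1})\alpha_0$ on an interval $I$ of length $2^{-j}$, and $\Pi_{-1}=0$. Put $\alpha^\perp=\alpha_0-\Pi_J\alpha_0$. Assumption 2.1(v) gives $|a|_2^2\le C\ell$ and $\|\alpha^\perp\|^2\le B/n$. By (7), the estimation error equals
$$\frac{a^Ty_n+\delta^Tz_n}n-\langle h,\alpha^\perp\rangle+\frac1n\sum_i\int w_i\,dM_i+\frac1n\sum_i\int w_i(\alpha^\perp+R_i)W_i.$$
The first term has second moment $\lesssim\nu^2\varepsilon^2$, by (3) and (16). The square of the second is at most $B\nu^2/n$. The weight $w_i$ depends only on $Z_i$ and on earlier individuals. So the third term is an average of martingale differences, with second moment at most $C\nu^2/n$.

The last term is bounded by the average of the independent, identically distributed variables $\chi_i=C_1\int(|h|+\nu)|\alpha^\perp+R_i|W_i$. Lemma 6.1 and the Cauchy–Schwarz inequality give $(\mathbb E\chi_1)^2\lesssim\nu^2\varepsilon^2$ and $\mathbb E\chi_1^2\lesssim\nu^2$. Its second moment is at most $(\mathbb E\chi_1)^2+\mathbb E\chi_1^2/n\lesssim\nu^2\varepsilon^2$. ∎

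#### 6.3.3 Proof of Proposition 6.2

We evaluate both criteria at $A=\mathbb E\hat A$. Write $E=\hat A-A$ and $D=D_m$. By (6), $|\mathbb E[ZW(t)]|_2=\sup_{|v|_2=1}\mathbb E[v^TZ\,W(t)]\lesssim1$. Bessel's inequality, applied to each column, gives $|A|_2^2\lesssim1$.

The bound on $\varphi$ gives $|U|_2^2\le CD$. Bessel's inequality gives $|U|_2^2\le C\int Y^2\le C\tau$. Hence $|U|_2^2\le Cd$. For a unit vector $u$, we have $(u^TU)^2\le C\int(u^T\varphi)^2Y$. By (6),
$$\mathbb E[(u^TU)^2\chi]\le C\|\chi\|_{L^\ell}\qquad\text{for }\chi\ge0.\tag{17}$$

**Criterion (4).** We have $\mathbb E|Ev|_2^2\le Cd|v|_2^2/n$. So $a=Cd/n$ and $H=E^TE-\mathbb E[E^TE]$ are feasible. It remains to show that $\mathbb E|H|_\infty\lesssim\sqrt d/n$.

Fix $v$ with $|v|_2\le2$. Put $e_i=U_iZ_i^Tv-Av$ and $\Sigma_i=e_1+\dots+e_i$. Then $n^2v^THv=\sum_i\mathfrak m_i$, where
$$\mathfrak m_i=|e_i|_2^2-\mathbb E|e_i|_2^2+2\Sigma_{i-1}^Te_i$$
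are martingale differences. With $q=2\lceil\ell\rceil$, the $L^{2q}$-norm of $|e_i|_2$ is $\lesssim\sqrt d$. By symmetrization and the Khintchine–Kahane inequality, that of $|\Sigma_i|_2$ is $\lesssim\sqrt{nd}$. Hence $\|\mathfrak m_i\|_{L^q}\lesssim d\sqrt n$. By (17), the conditional variances satisfy $\mathbb E_{i-1}\mathfrak m_i^2\lesssim d^2+|\Sigma_{i-1}|_2^2$.

The Burkholder–Rosenthal inequality (Hitczenko, 1990) states that
$$\Big\|\sum_i\mathfrak m_i\Big\|_{L^q}\le Cq\Big\{\Big\|\Big(\sum_i\mathbb E_{i-1}\mathfrak m_i^2\Big)^{1/2}\Big\|_{L^q}+\big\|\max_i|\mathfrak m_i|\big\|_{L^q}\Big\}.$$
Since $n^{1/q}\le e$ and $d\le Cn$, the right side is $\lesssim n\sqrt d$. So $\|v^THv\|_{L^q}\lesssim\sqrt d/n$. By polarization, the same holds for each entry of $H$. Since $p^{2/q}\le e$, it also holds for $|H|_\infty$.

**Criterion (5).** For unit vectors $u,v$ and $j\ge2$, (17) gives
$$\mathbb E|(u^TU)(v^TZ)|^j\le j!\,C\ell\,(C\sqrt{D\ell})^{j-2}.$$
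By Bernstein's inequality, $|u^TEv|\le C(\sqrt{\ell x/n}+\sqrt{D\ell}\,x/n)$ with probability at least $1-2e^{-x}$. The norm $\|E\|_{(D)}$ is at most twice the maximum of $|u^TEv|$ over $1/4$-nets, with at most $(81p)^D$ pairs in all. A union bound and integration in $x$ give $\mathbb E\|E\|_{(D)}^2\lesssim D/n+D^3/n^2$. This is $\lesssim D/n$ because $D\le C\sqrt n$. ∎

#### 6.3.4 Proof of Lemma 6.3

We may assume $\kappa<\infty$. Let $\pi(\varrho(Z))$ be the $L^2(\mathbb P)$-projection of $\delta^TZ$ on the polynomials in $\varrho(Z)$ of degree at most $j_1=\lceil\ell\rceil$. Then $\mathbb E\zeta^2\le C|\delta|_2^2$. For $x\ge0$, put
$$K_t(x)=\mathbb E\Big[\tau\mathbf 1\{L<t\le T^c\}\exp\Big(-x\tau\int_L^t\alpha_0\Big)\Big].$$
On the event in the indicator, $\tau\int_L^t\alpha_0\le B$. Hence $K_t(0)\le e^{Be^B}\mathbb EY(t)\le C$, and $|K_t^{(j)}|\le CB^j$ for all $j$. Assumption 2.2 gives
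$$|\mathbb E[Y(t)\mid Z]-K_t(e^{\beta_0^TZ})|\le C\kappa.$$
Also $|K_t(e^{\beta_0^TZ})-K_t(\varrho(Z))|\le C|\delta^TZ|$.

By Taylor's formula, $xK_t(x)$ is within $C(Be^{B+1})^{j_1}/j_1!\le C/n$ of a polynomial of degree $j_1$ on $[0,e^{B+1}]$. The variable $\zeta$ is orthogonal to this polynomial evaluated at $\varrho(Z)$. Therefore
$$|\mathbb E[W(t)\zeta]|\le C(\kappa+|\delta|_2+1/n)\,|\delta|_2.$$
By Bessel's inequality, $|\mathbb E[U\zeta]|_2$ satisfies the same bound. The total variance of $n^{-1}\sum_iU_i\zeta_i$ is at most $CD_m|\delta|_2^2/n$. The claim follows from (3). ∎

#### 6.3.5 Proof of Lemma 6.4

The density of $Z$ is at most $1+o(1)$ times the standard Gaussian density, which gives (i). Condition (iv) is immediate. For $t\in(0,1]$, exactly one value of $L$ satisfies $L<t\le L+1/\tau$. Hence $1/45\le\mathbb E[Y(t)\mid Z]\le1$, which gives (ii). For any $w\in\mathbb R^p$, it also gives
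$$\mathbb E\int(w^TZ-h)^2Y\ge\tfrac1{45}\operatorname{Var}(w^TZ)=\tfrac{1+o(1)}{45}|w|_2^2,$$
which is (iii). ∎

## Appendix A. The preliminary Lasso estimator

We prove Proposition 3.1 by the method of van de Geer (2008) for Lipschitz losses. A joint Lasso for the two parameters of (1) was studied by Lemler (2016).

**Curvature.** Let $\mathcal L=\mathbb E\mathcal L_n$, $g_0=\log\alpha_0$ and $g^*=\log\Pi_{j_*}\alpha_0$. Assumption 2.1(iii)–(v) gives $|\beta_0|_2\le B^{3/2}$ and $\|g^*-g_0\|^2\le C/\sqrt n$. The pair $(g^*,\beta_0)$ is feasible.

For a feasible $(g,\beta)$, put $w=\beta-\beta_0$ and $V=g-g_0+w^TZ$. The excess $\mathcal E(g,\beta)=\mathcal L(g,\beta)-\mathcal L(g_0,\beta_0)$ is an integrated Bregman divergence of $F$, taken at points of $[-K+1,K-1]$. Therefore
$$c\,\mathbb E\int\min(V^2,|V|)Y\le\mathcal E(g,\beta)\le CQ,\qquad Q=\mathbb E\int V^2Y.$$
By Assumption 2.1(i)–(iii), $Q\ge c(\|g-g_0\|^2+|w|_2^2)$. Take a constant $C_2\ge2\log B$. The event $|w^TZ|>C_2$ contributes at most $4\mathbb E(w^TZ)^4/C_2^2$ to $Q$. Since $|w|_2$ is bounded, this is at most $Q/2$ for $C_2$ large. Outside this event $V$ is bounded, so $\mathcal E\ge cQ$. It follows that
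$$\mathcal L(g,\beta)-\mathcal L(g^*,\beta_0)\ge c\big(\|g-g^*\|^2+|w|_2^2\big)-C/\sqrt n.\tag{18}$$

**Fluctuations.** Let $\Omega(g,\beta)=\sqrt{D_*}\|g-g^*\|+|w|_1$. Let $\mathcal Z(\rho)$ be the supremum of
$$|(\mathcal L_n-\mathcal L)(g,\beta)-(\mathcal L_n-\mathcal L)(g^*,\beta_0)|$$
over feasible pairs with $\Omega\le\rho$.

The integral against $Y_i$ is $\int Y_i\le1$ times the conditional mean of the integrand at a uniform point of $[L_i,X_i]$. Apply Jensen's inequality, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), using that $F$ is Lipschitz. This bounds $\|\mathcal Z(\rho)\|_{L^\ell}$ by two terms of the form
$$\frac{C\rho}n\Big\|\,\Big|\sum_i\epsilon_ia_iZ_i\Big|_\infty+\Big|\sum_i\epsilon_ia_i\mathbf e_i\Big|_2\Big\|_{L^\ell}.$$
Here the $\epsilon_i$ are independent random signs, $a_i\in[0,1]$ depends on individual $i$ only, and $\mathbf e_i$ is the coordinate vector of a bin. Sub-Gaussianity and the Khintchine–Kahane inequality bound this by $C\rho\sqrt{\ell/n}$. For $C_0$ large, Markov's inequality gives $\mathcal Z(\rho)\le\lambda\rho/4$ with probability at least $1-e^{-\ell}\ge1-1/n$.

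**Localization.** Take $\rho=C_3\lambda n\varepsilon$ and work on this event. Let $(g,\beta)$ be the point of the segment from $(g^*,\beta_0)$ to $(\hat g,\hat\beta)$ at which $\Omega=\min\{\rho,\Omega(\hat g,\hat\beta)\}$. By convexity, its penalized criterion is at most that of $(g^*,\beta_0)$. Also $|\beta|_1-|\beta_0|_1\ge|w|_1-2\sqrt s|w|_2$. With (18),
$$c\big(\|g-g^*\|^2+|w|_2^2\big)+\lambda\Omega\le\frac C{\sqrt n}+\frac{\lambda\rho}4+\lambda\big(2\sqrt s|w|_2+\sqrt{D_*}\|g-g^*\|\big).$$
Absorbing the last term gives, for $C_3$ large,
$$\frac c2\big(\|g-g^*\|^2+|w|_2^2\big)+\lambda\Omega\le C\lambda^2n\varepsilon+\frac{\lambda\rho}4\le\frac{\lambda\rho}2.$$
Thus $\Omega\le\rho/2$, so $(g,\beta)=(\hat g,\hat\beta)$, and (3) follows. ∎
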